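\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\renewcommand{\thesection}{\arabic{section}}
\renewcommand{\thesectiondis}{\arabic{section}.}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{Worst-Case Control Energy of Distributed Actions Under a Bit Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wong and Baillieul expressed, in terms of singular values, the least control energy with which two agents can realize a target matrix through a bilinear input-output system without communicating. They also found the least energy when communication is unlimited. The present paper treats every budget in between, for protocols in which the agents exchange at most $b$ bits before applying their controls. We determine the largest energy in excess of the full information cost that a target with given normalized singular values can require. The answer is twice the value of an explicit convex program, an expression that reduces at $b=0$ to the formula of Wong and Baillieul. It is sharp up to a factor $1\pm\epsilon$ in energy and an additive number of bits depending only on $\epsilon$ and the system. The system is assumed to have infinite rank and singular values that decay regularly and at most polynomially, as is true of the Brockett-Heisenberg system. One message from each agent achieves the upper bound, while the lower bound allows any number of rounds. For Hadamard targets we find the exact cost whenever $2^b$ divides the order.
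\end{abstract}

\section{INTRODUCTION}

In \cite{Wong} and \cite{WB09}, {\em control communication complexity} was introduced to measure the information that agents must exchange when they steer a common system toward a goal depending on their private choices. In the two-agent version, Alice chooses a row $i$ of a {\em target matrix} $\bH$, Bob chooses a column $j$, and the system output must be brought to $H_{ij}$. The more the agents tell each other, the less control energy they need. This paper concerns the rate at which bits can be traded for energy.

The closest earlier work is that of Wong and Baillieul \cite{WB12}, on systems with a bilinear input-output mapping $F$. Let $s_1\ge\cdots\ge s_r>0$ be the nonzero singular values of an $m$-by-$n$ target divided by $\sqrt{mn}$, which we call its {\em spectrum}, and let $w_k=1/\sigma_k(F)$. Their main theorem states that the least average energy without communication is $2\sum_k w_ks_k$. With unlimited communication the energy falls to a value $J(\bH)$. For intermediate protocols, their lower bound is again $J(\bH)$, whatever the number of bits.

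We extend their theorem to an arbitrary budget of $b$ bits. The sum $\sum_k w_ks_k$ is replaced by
\[
\Phi_s(b)=\min\Big\{\sum_k w_kt_k:\ t_k>0,\ \ \sum_{k\ge j}t_k^2\le\sum_{k\ge j}s_k^2\ \text{ for all } j,\ \ \prod_k t_k\ge 2^{-b}\prod_k s_k\Big\}.
\]
Under a regularity condition on the singular values of $F$, every target with spectrum $s$ can be realized with $b$ bits and energy at most $J(\bH)+(2+\epsilon)\Phi_s(b-\Delta)$. Conversely, the supremum over these targets of the energy needed beyond $J(\bH)$ is at least $(2-\epsilon)\Phi_s(b+\Delta)$. The number $\Delta$ does not depend on $b$ or on the size, rank or spectrum of the target. A worst-case formulation is unavoidable, because the spectrum no longer determines the cost once a single bit is allowed (Section 6).

To interpret the formula, suppose that each bit could halve one term $w_ks_k$. The best allocation of bits would be the reverse water-filling of rate-distortion theory \cite{CT}. This rule turns out to be correct up to a constant factor, but it is not optimal. A message can also tell the receiver how to rotate the controls, so that more of the remaining uncertainty falls on the cheap modes of the system. The constraints on the tail sums describe how much can be moved in this way.

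Other work on choice-based control includes the standard parts problem \cite{BW} and target realization and signaling in linear systems \cite{GWL}, \cite{LW}. Rate-cost trade-offs for feedback loops closed through a channel are studied in \cite{KH} and \cite{ACK}, where the uncertainty lies in the state of a stochastic plant. Mathematically nearer is the work on quantizing inner products \cite{OP}, \cite{OP2} and on their information complexity \cite{CZ}. Those papers are concerned with the error of an estimate. Here the target is realized exactly, and the cost is a weighted sum of ordered singular values. We know of no earlier matching bounds for intermediate budgets in the model of \cite{WB12}.

Several of our tools are borrowed. Gaussian worst cases, entropy bounds on conditional covariances, random rotations, and separate coding of length and direction are familiar in source coding, and all appear in \cite{OP}. Grouping the axes of an ellipsoid into blocks follows \cite{DPP}, and passing from a fractional geometric cover to an ordinary one follows \cite{Nas}. We also use theorems of Horn \cite{Horn}, Royen \cite{Royen} and Lov\'asz \cite{Lov}, which are stated where they are needed.

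Section 2 describes the model, and Section 3 collects facts about bilinear systems. Section 4 analyzes the convex program. The main theorem is stated and proved in Section 5, and Section 6 gives examples. Section 7 concludes the paper. Three technical lemmas are proved in the appendices.

\section{THE BASIC MODEL}

We use the model of \cite{WB12}. The choices $i\in\{1,\ldots,m\}$ and $j\in\{1,\ldots,n\}$ are independent and uniformly distributed. Alice applies a control $u$ and Bob a control $v$, both from a closed subspace $\cL$ of $L^2[0,1]$. The terminal output is $F(u,v)$. Throughout the paper, $F$ is a bounded bilinear form of infinite rank.

A {\em single round protocol} for an $m$-by-$n$ matrix $\bM$ consists of controls $u_i,v_j$ with $F(u_i,v_j)=M_{ij}$. Let $\hat C(\bM)$ be the infimum of its average energy
\begin{equation}
\frac1m\sum_{i=1}^m\|u_i\|^2+\frac1n\sum_{j=1}^n\|v_j\|^2 .
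\end{equation}

In a {\em two-phase protocol} \cite[Section 7]{WB12}, the agents first exchange bits at no energy cost. They follow a protocol tree in the sense of \cite{KN}, so each bit is a function of the sender's choice and the preceding bits. The leaves partition the index set of $\bH$ into a family $\cR$ of rectangles $R=A\times B$. On reaching $R$, the agents run a single round protocol for the sub-matrix $\bH_R$. If $p_R=|R|/(mn)$, the infimum cost for this partition is
\begin{equation}
\hat C(\bH;\cR)=\sum_{R\in\cR}p_R\,\hat C(\bH_R).
\end{equation}
The partition into single entries gives the full information cost $J(\bH)$.

\begin{definition}
For $b\ge0$, let $\hat C_b(\bH)$ be the minimum of $\hat C(\bH;\cR)$ over protocol trees of depth at most $b$. The excess cost is $D_b(\bH)=\hat C_b(\bH)-J(\bH)$.
\end{definition}

Each bit is counted once here. In \cite{WB12} it is counted twice, on its way into and out of the system. We write $\log$ for the binary logarithm and $|\cdot|$ for the Euclidean norm. All constants implied by $O(\cdot)$ are absolute.

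\section{SINGULAR VALUES OF BILINEAR SYSTEMS AND TARGETS}

Let $\sigma_k(F)$ be the supremum of the $k$-th singular values of the restrictions of $F$ to pairs of finite dimensional subspaces. Put
\begin{equation}
w_k=1/\sigma_k(F),\qquad s_k(\bM)=\sigma_k(\bM)/\sqrt{mn},
\end{equation}
where $s_k(\bM)=0$ if $k$ exceeds the rank. Note that $0<w_1\le w_2\le\cdots$. Our starting point is the following result.

\begin{theorem}[Wong and Baillieul {\cite[Theorem 5.1]{WB12}}]\label{thm:WB}
For every matrix $\bM$,
\[
\hat C(\bM)=2\sum_k w_ks_k(\bM).
\]
\end{theorem}

In \cite{WB12} the form is required to have rank at least $\max(m,n)$ and a matrix representation with nonsingular leading minors. The version above follows by applying their theorem to finite dimensional restrictions of $F$ of large rank, written in singular bases with null directions removed, and taking the infimum.

In particular $J(\bH)=2w_1\EE|H_{ij}|$. Since all costs depend on $F$ only through the $w_k$, we may compute them in the {\em diagonal model}, where $u,v\in\ell^2$ and $F(u,v)=\sum_k u_kv_k/w_k$. In that model the infimum is attained by scaling the singular vectors of $\bM$.

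\begin{definition}
The mapping $F$ is tempered if $w_{k+1}/w_k\to1$ and there is a constant $\kappa$ with $w_{2k}\le\kappa w_k$ for all $k$.
\end{definition}

Both prototype classes of \cite{WB12} are tempered. The Brockett-Heisenberg (B-H) system $\dot x=u$, $\dot y=v$, $\dot z=vx-uy$, with controls of mean zero and output $z(1)$, has $w_k=\pi\lceil k/2\rceil$. A linear system driven by $uv$ has $F(u,v)=\int_0^1 g\,uv\,dt$ with $g$ continuous. If $g\ne0$ and $\cL=L^2[0,1]$, then all $w_k$ equal $1/\max|g|$.

The numbers $s_k(\bM)$ are the singular values of the integral operator with kernel $\bM$ on a product of probability spaces. We use the same notation for any square integrable kernel. Recall that $|s_k(\bM)-s_k(\bM')|\le\|\bM-\bM'\|_{L^2}$, and that $\sum_{k\ge j}s_k(\bM)^2$ is the squared $L^2$ distance from $\bM$ to the kernels of rank less than $j$.

Let $\bM^\circ$ be obtained from $\bM$ by subtracting row means and then column means. This composes the operator with two orthogonal projections, so it does not increase any singular value. The next lemma bounds the excess cost by centered sub-matrices.

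\begin{lemma}\label{lem:center}
The rows and the columns of any matrix $\bM$ can each be divided into at most two classes so that the resulting rectangles $R$ satisfy
\begin{align}
D_0(\bM)&\ge\sum_Rp_R\sum_k w_k\,s_k(\bM_R^\circ),\label{eq:c1}\\
D_0(\bM)&\ge 2\sum_Rp_R\sum_k (1-k^{-1/2})\,w_k\,s_k(\bM_R^\circ).\label{eq:c2}
\end{align}
Here $\bM_R^\circ$ is centered within $R$.
\end{lemma}

\noindent\textit{Proof}: Take optimal controls $u_i,v_j$ in the diagonal model, and let $L$ be the contraction $\mathrm{diag}(w_1/w_k)$. Then
\[
D_0(\bM)=\EE\big(\|u_i\|^2+\|v_j\|^2-2|\ip{u_i}{Lv_j}|\big)\ge\EE\min_\pm\|u_i\pm Lv_j\|^2 .
\]
Fix a column $j$ for which the average over $i$ on the right is at most $D_0(\bM)$. Divide the rows according to the minimizing sign, and let $\bar u_i$ be the mean of the controls in the class of $i$. A mean minimizes the mean squared distance, so $\EE\|u_i-\bar u_i\|^2\le D_0(\bM)$. In the same way, divide the columns so that $\EE\|v_j-\bar v_j\|^2\le D_0(\bM)$. On each rectangle the controls $u_i-\bar u_i$ and $v_j-\bar v_j$ realize $\bM_R^\circ$. Theorem \ref{thm:WB} gives (\ref{eq:c1}).

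A nonincreasing nonnegative vector $a$ is a nonnegative combination of indicators of initial segments. The triangle inequality therefore gives $|a|\le\sum_k(\sqrt k-\sqrt{k-1})a_k\le\sum_k k^{-1/2}a_k$. Hence
\[
J(\bM_R)\le 2w_1\|\bM_R\|_{L^2}\le2\sum_kk^{-1/2}w_ks_k(\bM_R),
\]
and $D_0(\bM_R)\ge2\sum_k(1-k^{-1/2})w_ks_k(\bM_R^\circ)$. A protocol for $\bM$ restricts to each rectangle, so $D_0(\bM)\ge\sum_Rp_RD_0(\bM_R)$. This proves (\ref{eq:c2}). \hfill$\blacksquare$

\section{A CONVEX PROGRAM FOR THE TRADE-OFF}

Fix a spectrum $s=(s_1,\ldots,s_r)$, with $s_1\ge\cdots\ge s_r>0$, and a budget $b\ge0$.

\medskip
\noindent\textbf{Optimization Problem} $(s,b)$: Minimize $\sum_{k=1}^r w_kt_k$ over $t\in(0,\infty)^r$ subject to
\begin{align}
\sum_{k=j}^rt_k^2&\le\sum_{k=j}^rs_k^2\qquad(j=1,\ldots,r),\label{eq:tail}\\
\sum_{k=1}^r\log(s_k/t_k)&\le b.\label{eq:rate}
\end{align}

The vector $t$ need not be ordered. Denote the minimum by $\Phi_s(b)$, and set $\Phi_s(b)=\Phi_s(0)$ for $b<0$. We compare it with the reverse water-filling value
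\begin{equation}
W_s(b)=\min\Big\{\sum_{k=1}^r w_ks_k2^{-b_k}:\ b_k\ge0,\ \sum_k b_k\le b\Big\}.
\end{equation}

\begin{lemma}\label{lem:Phi}
On $[0,\infty)$ the function $\Phi_s$ is convex, nonincreasing and continuous. Moreover,
\[
\Phi_s(0)=\sum_kw_ks_k,\qquad e^{-1/2}W_s(b)\le\Phi_s(b)\le W_s(b).
\]
\end{lemma}

\noindent\textit{Proof}: The numbers $s_k^{-2}$ are nondecreasing. Summation by parts in (\ref{eq:tail}), followed by the arithmetic-geometric mean inequality, gives
\begin{equation}\label{eq:abel}
\sum_{k>K}\frac{t_k^2}{s_k^2}\le r-K,\qquad \prod_{k>K}\frac{t_k}{s_k}\le1\qquad(0\le K<r).
\end{equation}
If $b=0$, the equality case for $K=0$ forces $t=s$.

The constraints are jointly convex in $(t,b)$, and the feasible sets are compact and increase with $b$. This gives convexity, monotonicity and continuity for $b>0$. Continuity at $0$ follows from compactness.

The choice $t_k=s_k2^{-b_k}$ shows that $\Phi_s\le W_s$. Conversely, for a feasible $t$ put $z_k=t_k/s_k$, and define $b_k\ge0$ by $b_k\ln2=(z_k^2-1)/2-\ln z_k$. Then $\sum_kb_k\le b$ by (\ref{eq:rate}) and (\ref{eq:abel}), and $z_k\ge e^{-1/2}2^{-b_k}$. \hfill$\blacksquare$

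\begin{lemma}\label{lem:KKT}
Let $b>0$ and let $t$ be optimal. Then $t$ is nonincreasing, and there is $\theta>0$ with the following properties.
\begin{enumerate}
\item[(a)] For all $k$, $w_kt_k\le\theta$ and $t_k^2\ge(1-w_kt_k/\theta)s_k^2$.
\item[(b)] If $K=r$ or $w_Kt_K>w_{K+1}t_{K+1}$, then $(t_1,\ldots,t_K)$ is feasible for the problem $((s_1,\ldots,s_K),b)$.
\item[(c)] For $b'\ge b$, $\Phi_s(b)-\Phi_s(b')\le\theta(b'-b)$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof}: The point $2^{-b/(2r)}s$ is strictly feasible, so Lagrange multipliers exist. Let $\theta$ be the multiplier of $\sum_k\ln(s_k/t_k)\le b\ln2$. Let $\mu_k$ be twice the sum of the multipliers of the first $k$ constraints in (\ref{eq:tail}). Then $0=\mu_0\le\mu_1\le\cdots\le\mu_r$ and
\begin{equation}\label{eq:KKT}
w_kt_k+\mu_kt_k^2=\theta .
\end{equation}
The $j$-th constraint is an equality whenever $\mu_j>\mu_{j-1}$. Equation (\ref{eq:KKT}) shows that $t$ is nonincreasing and that $0<w_kt_k\le\theta$. Part (c) follows from the sensitivity inequality for a convex program, since $\ln 2<1$.

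If $\mu_k>0$, let $j$ be the first index with $\mu_j=\mu_k$. Equality in the $j$-th constraint, together with the next constraint if there is one, gives $t_j\ge s_j$. Thus $\mu_ks_k^2\le\mu_jt_j^2\le\theta$, and $\mu_ks_k^2\le\theta$ also holds if $\mu_k=0$. Substitution in (\ref{eq:KKT}) completes (a).

In (b), suppose $K<r$. If $\mu_{K+1}=\mu_K$, then (\ref{eq:KKT}) gives $w_{K+1}t_{K+1}\ge w_Kt_K$, contrary to assumption. So constraint $K+1$ is an equality and can be subtracted from the earlier ones. The rate constraint for the first $K$ coordinates follows from (\ref{eq:abel}). \hfill$\blacksquare$

\section{PROTOCOLS WITH A BIT BUDGET: MINIMUM ENERGY CONTROL}

Let $D_b^*(s)$ be the supremum of $D_b(\bH)$ over target matrices of all sizes with spectrum $s$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $F$ be a bounded, tempered bilinear input-output mapping of infinite rank, and let $0<\epsilon<1$. There is a number $\Delta$, depending only on $\epsilon$ and $F$, such that for every spectrum $s$ of any length and every $b\ge0$,
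\begin{equation}\label{eq:main}
(2-\epsilon)\,\Phi_s(b+\Delta)\ \le\ D_b^*(s)\ \le\ (2+\epsilon)\,\Phi_s(b-\Delta).
\end{equation}
The upper bound needs only one message from Alice and one reply from Bob. The lower bound holds even if $F$ is not tempered.
\end{theorem}

The following consequence has the same budget on both sides. For the B-H system its constants are absolute, and the terms in $W_s$ are $\pi\lceil k/2\rceil s_k2^{-b_k}$.

\begin{corollary}\label{cor:main}
Let $F$ be as in Theorem \ref{thm:main}.
\begin{enumerate}
\item[(a)] There are $c_F,C_F>0$ such that $c_FW_s(b)\le D_b^*(s)\le C_FW_s(b)$ for all $s$ and $b\ge0$.
\item[(b)] As $d\to\infty$, the ratio $D_b^*(s)/(2\Phi_s(b))$ tends to $1$, uniformly over all $s$ and $b\ge d$ with $W_s(b-d)\le2W_s(b)$.
\end{enumerate}
\end{corollary}

The condition in (b) holds, for example, if water-filling gives at least one bit to each of $d$ terms.

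The theorem rests on two propositions. The first is a lower bound for every partition into rectangles, in terms of its entropy $\sum_Rp_R\log(1/p_R)$. This entropy is at most the expected number of bits sent, so the bound also applies to protocols that meet the budget only on average.

\begin{proposition}\label{prop:lower}
For every spectrum $s$ and every $\eta>0$ there is a target $\bH$ with spectrum $s$ and the following property. For all $b\ge0$, all $0<\epsilon<1$, and all partitions $\cR$ into rectangles with entropy at most $b$,
\[
\hat C(\bH;\cR)-J(\bH)\ge(2-\epsilon)\,\Phi_s\big(b+2+16\epsilon^{-2}\log(4/\epsilon)\big)-\eta .
\]
\end{proposition}

\noindent\textit{Proof}: Let $X,Y$ be independent standard Gaussian vectors in $\RR^r$, and put $G=\sum_ks_kX_kY_k$. Divide the line into $N\ge2$ intervals of equal Gaussian measure. Let $X_k^N$ be the conditional mean of $X_k$ given its interval, rescaled to unit variance, and define $Y_k^N$ likewise. The kernel $\bH=\sum_ks_kX_k^NY_k^N$ is an $N^r$-by-$N^r$ matrix with equally likely rows and columns. Both families of variables are orthonormal, so its spectrum is $s$. Also $\bH\to G$ in $L^2$ as $N\to\infty$. Fix $N$ so that $2\|\bH-G\|_{L^2}\sum_{k\le r}w_k\le\eta$.

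Refine each rectangle of $\cR$ by Lemma \ref{lem:center}. The resulting partition $\cR'$ has entropy at most $b+2$. Each $R=A\times B\in\cR'$ is also a product event for $(X,Y)$. Let $G_R$ be the kernel $G$ under the conditional distribution, and put
\[
t_k=\sum_{R\in\cR'}p_R\,s_k(G_R^\circ),\qquad k=1,\ldots,r.
\]
We claim that $t$ is feasible for the problem $(s,b+2)$.

The first $j-1$ terms of $G$ form a kernel of rank less than $j$ on every rectangle. By Jensen's inequality,
\[
\sum_{k\ge j}t_k^2\le\sum_Rp_R\sum_{k\ge j}s_k(G_R)^2\le\sum_Rp_R\,\EE\Big[\Big(\sum_{k\ge j}s_kX_kY_k\Big)^2\,\Big|\,R\Big]=\sum_{k\ge j}s_k^2 .
\]
This is (\ref{eq:tail}). Next, let $\Sigma_A$ and $\Sigma_B$ be the conditional covariance matrices of $X$ and $Y$ on $R$. They are positive definite, and the nonzero singular values of $G_R^\circ$ are those of $\Sigma_A^{1/2}\mathrm{diag}(s)\Sigma_B^{1/2}$. A Gaussian maximizes differential entropy $h$ for a given covariance, so
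\[
\sum_{k=1}^r\log\frac{s_k(G_R^\circ)}{s_k}=\tfrac12\log(\det\Sigma_A\det\Sigma_B)\ge h(X,Y\mid R)-h(X,Y).
\]
The average of the right side over $R$ equals $\sum_Rp_R\log p_R\ge-(b+2)$. Concavity of the logarithm now proves the claim.

Since $J$ is an average of entries, $\hat C(\bH;\cR)-J(\bH)=\sum_{R\in\cR}p_RD_0(\bH_R)$. Combine (\ref{eq:c1}) and (\ref{eq:c2}) with weights $\epsilon/2$ and $1-\epsilon/2$. Replacing $\bH$ by $G$ changes each averaged singular value by at most $\|\bH-G\|_{L^2}$. Therefore
\[
\hat C(\bH;\cR)-J(\bH)\ge\sum_{k=1}^r\Big[\frac\epsilon2+(2-\epsilon)(1-k^{-1/2})\Big]w_kt_k-\eta .
\]
The bracket is at least $2-\epsilon$ for $k\ge16\epsilon^{-2}$, and at least $(2-\epsilon)\epsilon/4$ for all $k$. Multiply each $t_k$ with $k<16\epsilon^{-2}$ by $\epsilon/4$. The new vector still satisfies (\ref{eq:tail}), and the left side of (\ref{eq:rate}) grows by at most $16\epsilon^{-2}\log(4/\epsilon)$. The proposition follows. \hfill$\blacksquare$

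\medskip
The second proposition turns a feasible vector into a protocol. Only the first $K$ singular directions take part in the communication.

\begin{proposition}\label{prop:upper}
Let $\bH$ have spectrum $s$, let $1\le K\le r$ and $0<\delta\le1/2$. Suppose $t_1,\ldots,t_K>0$ satisfy $\sum_{k=j}^Kt_k^2\le\sum_{k=j}^Ks_k^2$ for $j\le K$. Let $t_+$ and $t_-$ be the largest and smallest of these numbers, and put
\[
T=t_+/t_-,\qquad \Omega=\delta K+\delta^{-2}\log^2(KT/\delta),\qquad t_k=s_k\quad(K<k\le r).
\]
There is a protocol with one message from each agent that uses at most $\sum_{k\le K}\log(s_k/t_k)+O(\Omega)$ bits and has cost at most
\begin{equation}\label{eq:upper}
J(\bH)+(2+O(\delta))\sum_{k=1}^rw_{k+1}t_k+O(w_1)\Big(\sum_{k=1}^rt_k^2\Big)^{1/2}.
\end{equation}
\end{proposition}

We prepare for the proof with a geometric construction. Put
\[
\tau^2=\sum_{k\le K}t_k^2,\qquad\Gamma=\sum_{k\le K}w_{k+1}t_k .
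\]
Horn's theorem \cite{Horn} states that if a vector $z$ is majorized by a vector $\lambda$, then some real symmetric matrix has diagonal $z$ and eigenvalues $\lambda$. Take $z_k=\min(s_k^2,\chi)$ for $k\le K$, with $\chi$ chosen so that $\sum_kz_k=\tau^2$. Let $p$ be the number of these indices with $s_k^2>\chi$. For $l\ge p$, the hypothesis on tail sums shows that $z_1+\cdots+z_l$ is at most the sum of the $l$ largest of $t_1^2,\ldots,t_K^2$. For $l<p$ the same follows from the case $l=p$, because $z_1=\cdots=z_p$. Hence there are orthonormal vectors $e_k\in\RR^K$ such that
\[
P=\sum_{k\le K}t_k^2e_ke_k^T\quad\text{satisfies}\quad P_{kk}\le s_k^2 .
\]

Let $I_0=\{k\le K:s_k>t_+/\delta\}$. This block is ignored if it is empty. The other indices satisfy $t_-\le t_K\le s_k\le t_+/\delta$. Divide them into nonempty blocks $I_1,\ldots,I_q$, within each of which $s_k$ varies by a factor at most $1+\delta$. This can be done with $q+2=O(\delta^{-1}\log(T/\delta))$. Write $d_l=|I_l|$ and $\tau_l^2=\sum_{k\in I_l}P_{kk}$, and let $\xi^{(l)}$ be the part of a vector $\xi$ in block $l$. Define
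\begin{align*}
\cK&=\Big\{\xi\in\RR^K:\ \sum_{k\in I_l}\xi_k^2/s_k^2\le d_l\ \text{ for all } l\Big\},\\
\cC&=\Big\{\zeta\in\RR^K:\ |\zeta^{(l)}|^2\le\tau_l^2\ \text{ for all } l,\quad\sum_{k\le K}\frac{w_{k+1}}{t_k}\ip{e_k}{\zeta}^2\le\Gamma\Big\}.
\end{align*}
The set $\cC$ is convex and symmetric. It contains the ball of radius $t_-$ about the origin and lies in the ball of radius $\tau$.

A {\em cell} is a set $c+(1+2\delta)Q\cC$, where $Q$ is an orthogonal matrix that is block diagonal with respect to the $I_l$. Every point of a cell is within $2\tau$ of its center $c$. The first lemma says that cells cover $\cK$ almost as efficiently as volume permits.

\begin{lemma}\label{lem:cover}
The set $\cK$ is covered by $N$ cells, where $\log N\le\sum_{k\le K}\log(s_k/t_k)+O(\Omega)$.
\end{lemma}

Alice can rescale her control without telling Bob, so most cells along a ray can be discarded. The saving pays for Bob's reply, whose length would otherwise make $\Delta$ grow with $b$. Assign to a cell with center $c$ the weight
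\[
\nu=(K/\delta)\sqrt{1+|c|/\tau}.
\]

\begin{lemma}\label{lem:thin}
The cover has a subfamily of total weight at most $3N(K/\delta)^2$ with the following property. Every $\xi\in\cK$ equals $\alpha\xi'$, where $\xi'$ lies in a cell of the subfamily and $1\le\alpha\le1+6/\nu$ for the weight $\nu$ of that cell.
\end{lemma}

\begin{lemma}\label{lem:product}
Let $\nu\ge1$ be known to both agents. Suppose that Alice holds $\rho\in\{1,2,4,\ldots\}$ and $\alpha\in[1,1+6/\nu]$, and that Bob holds a random number $g$ with $\EE g^2\le1$. There is a protocol, consisting of a message from Alice and a reply, with at most $15\nu$ possible transcripts, after which Alice can choose $U$ and Bob can choose $V$ so that
\[
UV=\rho\alpha g,\qquad\EE_g(|U|-|V|)^2\le160\rho^2/\nu^2 .
\]
\end{lemma}

Lemma \ref{lem:cover} is proved in Appendix A, and the other two in Appendix B.

\medskip
\noindent\textit{Proof of Proposition \ref{prop:upper}}: The singular value decomposition gives
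\[
H_{ij}=\sum_{k=1}^rs_kx_k(i)y_k(j),
\]
where each of the families $(x_k)$ and $(y_k)$ is orthonormal under the uniform distribution. Let $x,y\in\RR^K$ consist of the first $K$ variables, and put $\xi=(s_kx_k)_{k\le K}$.

Alice takes the least $\rho\in\{1,2,4,\ldots\}$ with $\rho^2\ge|x|^2/K$. Since $\rho^2\le1+4|x|^2/K$, we have $\EE\rho^2\le5$. For each block she takes the least positive integer multiple $z_l$ of $\delta$ with $|x^{(l)}|\le\rho z_l\sqrt{d_l}$. Then $z_l\le2\sqrt K$. Let $Z$ be the diagonal matrix that multiplies block $l$ by $z_l$. It commutes with the matrix $Q$ of every cell.

The vector $\rho^{-1}Z^{-1}\xi$ lies in $\cK$. By Lemma \ref{lem:thin}, Alice can select a cell of the subfamily and write
\[
\xi=aZ(c+Q\zeta),\qquad a=\rho\alpha,\qquad\zeta\in(1+2\delta)\cC .
\]
Since $\alpha\le1+6\delta$ and $\rho z_l\le|x^{(l)}|/\sqrt{d_l}+\delta\rho$, Minkowski's inequality gives
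\begin{equation}\label{eq:scale}
\EE\,a^2z_l^2\le(1+6\delta)^2(1+\sqrt5\,\delta)^2=1+O(\delta).
\end{equation}
The target now splits into three terms:
\begin{equation}\label{eq:split}
H_{ij}=a\ip{Zc}{y}+a\ip{\zeta}{Q^TZy}+\sum_{k>K}s_kx_ky_k .
\end{equation}

Alice announces $Z$ and the cell. The agents then run Lemma \ref{lem:product}, with $\nu$ the weight of the cell and $g=\ip{Zc}{y}/(\tau\nu^2)$. Its hypothesis holds for each choice of Alice, because $y$ is independent of that choice and
\[
|Zc|\le2\sqrt K\,(\delta/K)^2\tau\nu^2\le\tau\nu^2 .
\]
Alice's announcements together form one message. The total number of transcripts is
\[
\Lambda\le45N(K/\delta)^2(2\sqrt K/\delta)^{q+1}.
\]
By Kraft's inequality there is a prefix code in which a message with $\lambda$ possible replies has length $\lceil\log(\Lambda/\lambda)\rceil$. The reply takes $\lceil\log\lambda\rceil$ bits. The depth is thus at most $\log\Lambda+2$, which by Lemma \ref{lem:cover} is within the stated bound.

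We now give controls in the diagonal model. Let $\bar a>0$ be defined by $\bar a^2=\EE[a^2\mid Z,\text{cell}]$, a number known to both agents. The coordinates of the controls are
\begin{align*}
u_1&=\nu\sqrt{w_1\tau}\,U, & v_1&=\nu\sqrt{w_1\tau}\,V,\\
u_{k+1}&=(a/\bar a)\sqrt{w_{k+1}/t_k}\,\ip{e_k}{\zeta}, & v_{k+1}&=\bar a\sqrt{w_{k+1}t_k}\,\ip{e_k}{Q^TZy} &&(k\le K),\\
u_{k+1}&=\sqrt{w_{k+1}s_k}\,x_k, & v_{k+1}&=\sqrt{w_{k+1}s_k}\,y_k &&(K<k\le r),
\end{align*}
and all others are zero. Each agent's control depends only on that agent's choice and the transcript. The three lines produce the three terms of (\ref{eq:split}), so $\bH$ is realized exactly.

The third line has average energy $2\sum_{k>K}w_{k+1}s_k$. In the second line, Alice's average energy is at most $(1+2\delta)^2\Gamma$, by the definition of $\cC$ and the identity $\EE(a/\bar a)^2=1$. For Bob, (\ref{eq:scale}) gives
\[
\EE\,\bar a^2\ip{e_k}{Q^TZy}^2=\EE\,\bar a^2|Ze_k|^2=\sum_l|e_k^{(l)}|^2\,\EE\,a^2z_l^2\le1+O(\delta).
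\]
So the second line costs at most $(2+O(\delta))\Gamma$.

For the first line,
\[
u_1^2+v_1^2=2w_1|a\ip{Zc}{y}|+w_1\tau\nu^2(|U|-|V|)^2 .
\]
The last term has mean at most $160w_1\tau\,\EE\rho^2\le800w_1\tau$. The second term of (\ref{eq:split}) has mean square
\[
\EE\,a^2|Z\zeta|^2\le4\sum_l\tau_l^2\,\EE\,a^2z_l^2=O(\tau^2),
\]
and the third has mean square $\sum_{k>K}s_k^2$. Consequently
\[
\EE|a\ip{Zc}{y}|\le\EE|H_{ij}|+O(1)\Big(\sum_{k=1}^rt_k^2\Big)^{1/2}.
\]
Adding the three contributions gives (\ref{eq:upper}). \hfill$\blacksquare$

\medskip
\noindent\textit{Proof of Theorem \ref{thm:main}}: A tree of depth at most $b$ gives a partition of entropy at most $b$. The lower bound follows from Proposition \ref{prop:lower} on letting $\eta\to0$.

For the upper bound write $\Phi=\Phi_s$, and let $\bH$ have spectrum $s$. Theorem \ref{thm:WB} gives $D_b(\bH)\le2\Phi(0)$, which settles the case $b<\Delta$. It therefore suffices to find, for each $0<\eta\le1/2$, a number $\Delta$ depending only on $\eta$ and $F$ such that
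\begin{equation}\label{eq:goal}
D_{b_1+\Delta}(\bH)\le(2+O(\eta))\,\Phi(b_1)\qquad\text{for all } b_1\ge0 .
\end{equation}
Choose $k_0\ge1$ with $w_{k+1}\le(1+\eta)w_k$ for $k>k_0$, and put $\gamma=\eta^2/(\kappa k_0)$. A number $\delta\le\eta$ will be fixed below.

If $\Phi(0)\le(1+\eta)\Phi(b_1)$, then (\ref{eq:goal}) holds without communication. Otherwise there is $b_0\in(0,b_1)$ with
\[
\phi:=\Phi(b_0)=(1+\eta)\Phi(b_1).
\]
We design the protocol for $b_0$ and use the spare $b_1-b_0$ bits for the overhead. Let $t$ and $\theta$ be given by Lemma \ref{lem:KKT} at $b_0$. By part (c),
\begin{equation}\label{eq:spare}
\phi/\theta\le2(b_1-b_0)/\eta .
\end{equation}
Put $\lambda=\min(\theta,\phi)$, so that $w_kt_k\le\lambda$ for all $k$. Let $K$ be the last index with $w_Kt_K\ge\gamma\lambda$, or $0$ if there is none. By part (a), for $k>K$,
\[
s_k\le(1-\gamma)^{-1/2}t_k\le(1+\gamma)t_k .
\]
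If $K=0$, then $\Phi(0)\le(1+\gamma)\phi$ and again no communication is needed. Assume $K\ge1$, so that part (b) applies.

For $k\le K$, set $\tilde t_k=\gamma t_k$ if $w_kt_k>\gamma\phi$, and $\tilde t_k=t_k$ otherwise. At most $1/\gamma$ coordinates are reduced. For $k>K$, set $\tilde t_k=s_k$. Then $\tilde t$ satisfies the hypothesis of Proposition \ref{prop:upper}, and
\[
\max_kw_k\tilde t_k\le2\gamma\phi,\qquad\sum_kw_k\tilde t_k\le(1+\gamma)\phi .
\]
Since $w_{k+1}\le\kappa w_k$ for all $k$, it follows that
\[
\sum_kw_{k+1}\tilde t_k\le(1+\eta)(1+\gamma)\phi+2\kappa k_0\gamma\phi,\qquad w_1^2\sum_k\tilde t_k^{\,2}\le4\gamma\phi^2 .
\]
The proposition thus gives excess cost at most $(2+O(\eta))\Phi(b_1)$.

It remains to count bits. For $K/2\le k\le K$ we have $w_kt_k\ge w_Kt_K/\kappa\ge\gamma\lambda/\kappa$. Hence $\phi\ge K\gamma\lambda/(2\kappa)$, and (\ref{eq:spare}) gives
\begin{equation}\label{eq:K}
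K\le\frac{2\kappa}{\gamma}\Big(1+\frac{2(b_1-b_0)}{\eta}\Big).
\end{equation}
The ratio $T$ for $\tilde t$ satisfies
\[
T\le\frac{t_1}{\gamma t_K}\le\frac{w_K}{\gamma^2w_1}\le\gamma^{-2}\kappa K^{\log\kappa}.
\]
So $\Omega\le2\delta K+C_1$, where $C_1$ depends only on $\gamma$, $\delta$ and $\kappa$. For an absolute constant $C_0$, the number of bits is at most
\[
b_0+\gamma^{-1}\log(1/\gamma)+C_0(2\delta K+C_1).
\]
Take $\delta=\min\{\eta,\ \gamma\eta/(8C_0\kappa)\}$. By (\ref{eq:K}), $2C_0\delta K\le1+b_1-b_0$. The number of bits is then at most $b_1+\Delta$, with $\Delta=1+\gamma^{-1}\log(1/\gamma)+C_0C_1$. This proves (\ref{eq:goal}). Increasing $\Delta$ preserves both inequalities of (\ref{eq:main}), so one value serves for both. \hfill$\blacksquare$

\medskip
\noindent\textit{Proof of Corollary \ref{cor:main}}: Withdrawing at most $\Delta$ bits from an allocation multiplies each term of $W_s$ by at most $2^\Delta$. Part (a) follows from this, Lemma \ref{lem:Phi}, and the theorem with $\epsilon=1/2$. In (b), Lemma \ref{lem:Phi} gives $\Phi_s(b-d)\le2W_s(b)\le4\Phi_s(b)$. For $d>\Delta$, convexity yields
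\[
\Phi_s(b-\Delta)-\Phi_s(b+\Delta)\le\frac{2\Delta}{d-\Delta}\,\Phi_s(b-d)\le\frac{8\Delta}{d-\Delta}\,\Phi_s(b).
\]
Let $d\to\infty$ and then $\epsilon\to0$ in (\ref{eq:main}). \hfill$\blacksquare$

\section{THE VALUE OF A BIT}

We first explain why Theorem \ref{thm:main} concerns the worst target. Multiply $\bH$ by $\sqrt l$ and append $(l-1)m$ zero rows. The spectrum is unchanged. If Alice uses one bit to say whether her row is an appended one, the cost becomes $\hat C(\bH)/\sqrt l$. For $b\ge1$, the infimum of $D_b$ over targets with a given spectrum is therefore zero.

When $b$ is large enough that water-filling equalizes all $r$ terms,
\[
W_s(b)=r\Big(\prod_{k=1}^rw_ks_k\Big)^{1/r}2^{-b/r}.
\]
For a tempered system, Corollary \ref{cor:main}(a) shows that the cost of every target of rank $r$ approaches $J(\bH)$ at least as fast as $2^{-b/r}$, uniformly in the size of the target. For no spectrum can this exponent be improved.

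Water-filling does not give the sharp constant. Consider the B-H system with $s_1=\cdots=s_r=1$ and $r$ divisible by $4$, so that $\Phi_s(0)=\pi r(r+2)/4$. Put $x=(1-2^{-4b/r})^{1/2}$. The vector with $t_k=\sqrt{1+x}$ for $k\le r/2$ and $t_k=\sqrt{1-x}$ otherwise is feasible. Using $\sqrt{1\pm x}\le1\pm x/2$ and $2^{-b_k}\ge1-b_k\ln2$, we obtain
\begin{equation}
\frac{\Phi_s(b)}{\Phi_s(0)}\le1-\frac{xr}{4(r+2)},\qquad\frac{W_s(b)}{\Phi_s(0)}\ge1-\frac{2b\ln2}{r+2}.
\end{equation}
Let $b=\beta r$ with a fixed $\beta\in(0,1/3]$. Corollary \ref{cor:main}(b) applies with $d=b$, so $D_b^*(s)\sim2\Phi_s(b)$ as $r\to\infty$. For small $\beta$ the fraction saved is at least of order $\sqrt\beta$, whereas water-filling predicts a fraction at most of order $\beta$.

Even so, these $\beta r$ bits leave a constant fraction of the cost in the worst case. A Hadamard matrix also has a flat spectrum, but its cost falls much faster. The next result extends the computation for $b=0$ in \cite[Section 6]{WB12}, and does not require $F$ to be tempered.

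\begin{theorem}
Let $\bH$ be a Hadamard matrix of order $n$, and let $b\ge0$ and $l=n/2^b$ be integers. Then
\begin{equation}
\hat C_b(\bH)=\frac2{\sqrt l}\sum_{k=1}^lw_k .
\end{equation}
For the B-H system and even $l$, this equals $\frac\pi2\sqrt l\,(l+2)$.
\end{theorem}

\noindent\textit{Proof}: Alice can name one of $2^b$ groups of $l$ rows. The spectrum of each group consists of $l$ copies of $l^{-1/2}$, which gives the stated cost.

For the lower bound, put $w_0=0$ and $S(x)=\sum_{k\ge0}(w_{k+1}-w_k)\max(x-k,0)$. This is the piecewise linear function with $S(l)=w_1+\cdots+w_l$ at integers. For a rectangle $R$, put $x=np_R$. The entries of $\bH$ are $\pm1$ and its operator norm is $\sqrt n$. Hence $\sum_ks_k(\bH_R)^2=1$ and $s_k(\bH_R)^2\le1/x$. As the $w_k$ are nondecreasing,
\[
\sum_kw_ks_k(\bH_R)\ge\sqrt x\sum_kw_ks_k(\bH_R)^2\ge S(x)/\sqrt x .
\]
Thus $p_R\hat C(\bH_R)\ge(2/n)\sqrt x\,S(x)$. The function $\sqrt x\,S(x)$ is convex, being a nonnegative combination of the functions $\max(x^{3/2}-kx^{1/2},0)$, and it vanishes at $0$. There are at most $2^b$ rectangles, and their values of $x$ add up to $n$. By Jensen's inequality the cost is at least $(2/n)2^b\sqrt l\,S(l)=2S(l)/\sqrt l$. \hfill$\blacksquare$

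\section{CONCLUSION}

For tempered bilinear systems of infinite rank, the singular value formula of \cite{WB12} is the initial value of a curve $2\Phi_s(b)$. This curve gives the worst-case excess energy of two-phase protocols at every budget, up to a factor $1\pm\epsilon$ and a bounded number of bits. To this accuracy, two messages do as well as any number of rounds. Our protocols come from a covering argument, and we have not given an efficient construction or optimized $\Delta$. Protocols in which the plant returns observations depending jointly on both choices are not covered, nor are vector outputs or more than two agents.

\appendices
\section{}

\noindent\textit{Proof of Lemma \ref{lem:cover}}: Put $\cC'=(1+\delta)\cC$. We bound its volume, then the probability that a random copy of it contains a given point, and finally select a cover.

Let $\zeta$ be a centered Gaussian vector with covariance $P$ and density $f$. At most $q+2$ quadratic forms define $\cC$, and the mean of each equals its bound. By Markov's inequality, each constraint of $\cC'$ holds with probability at least $1-(1+\delta)^{-2}\ge\delta$. The Gaussian correlation inequality \cite{Royen} states that $\Pr(A\cap B)\ge\Pr(A)\Pr(B)$ for closed, convex, origin-symmetric sets under a centered Gaussian law. Together with H\"older's inequality it gives
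\[
\delta^{q+2}\le\int_{\cC'}f\le\mathrm{vol}(\cC')^{\delta/(1+\delta)}\Big(\int f^{1+\delta}\Big)^{1/(1+\delta)}.
\]
Here $\int f^{1+\delta}=((2\pi)^K\det P)^{-\delta/2}(1+\delta)^{-K/2}$. Since $\ln(1+\delta)\ge\delta-\delta^2/2$,
\begin{equation}\label{eq:vol}
\mathrm{vol}(\cC')\ge\delta^{(q+2)(1+1/\delta)}\,e^{-\delta K/4}\,(2\pi e)^{K/2}\prod_{k\le K}t_k .
\end{equation}

Choose $(c,Q)$ at random, independently in each block, as follows. For $l\ge1$, the projections of $\cK$ and $\cC'$ to block $l$ lie in the ball $B_l$ of radius $R_l=(1+\delta)\sqrt{d_l}\max_{k\in I_l}s_k$. Let $Q_l$ be a uniformly distributed orthogonal matrix. Independently, let $c^{(l)}$ have a uniform direction and an independent length uniform on $[0,2R_l]$. Write $d=d_l$, and let $\omega_d$ be the area of the unit sphere in $\RR^d$. For fixed $\xi\in B_l$, the density of $Q_l^T(\xi-c^{(l)})$ at $\zeta\in B_l$ is
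\[
\frac{\EE\,|Q_l^T\xi-\zeta|^{1-d}}{2R_l\,\omega_d}.
\]
The function $|z|^{1-d}$ has Laplacian $(d-1)|z|^{-d-1}\ge0$ away from the origin. If $|\xi|\ne|\zeta|$, the expectation is the mean of this function over a sphere centered at the longer of the two vectors, with radius equal to the length of the shorter. By subharmonicity it is at least $\max(|\xi|,|\zeta|)^{1-d}\ge R_l^{1-d}$. So the density is at least $1/(2d\,\mathrm{vol}(B_l))$ almost everywhere on $B_l$.

For block $0$, let $\cK_0$ be the projection of $\cK$. Take $Q_0$ to be the identity and $c^{(0)}$ uniform on $B_0=(1+2\delta)\cK_0$. The ellipsoid $\cK_0$ contains the ball of radius $\sqrt{d_0}\,t_+/\delta$, and $\tau_0\le\sqrt{d_0}\,t_+$. Hence the projection of $\cC'$ lies in $2\delta\cK_0$. For $\xi\in\cK_0$, the density of $\xi-c^{(0)}$ on that projection equals $1/\mathrm{vol}(B_0)$.

A ball of radius $\sqrt d$ in $\RR^d$ has volume at most $(2\pi e)^{d/2}$, because the standard Gaussian density is at least $(2\pi e)^{-d/2}$ on it. For every block, including block $0$, it follows that
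\[
\mathrm{vol}(B_l)\le(1+\delta)^{2d_l}(2\pi e)^{d_l/2}\prod_{k\in I_l}s_k .
\]
Integrate the product of the densities over $\cC'$. Every $\xi\in\cK$ belongs to $c+Q\cC'$ with probability at least
\[
p_*=\frac{\mathrm{vol}(\cC')}{(2K)^q(1+\delta)^{2K}(2\pi e)^{K/2}\prod_{k\le K}s_k}.
\]
By (\ref{eq:vol}) and the bound on $q$, we have $\log(1/p_*)\le\sum_{k\le K}\log(s_k/t_k)+O(\Omega)$.

Let $\mathcal N$ be a maximal $\delta t_-$-separated subset of $\cK$. A copy $c+Q\cC'$ lies in a ball of radius $2\tau\le2\sqrt K\,t_+$. By comparing volumes, it contains at most $M=(1+4\sqrt K\,T/\delta)^K$ points of $\mathcal N$.

Lov\'asz's theorem \cite{Lov} concerns nonnegative weights on subsets of a finite set, each subset having at most $M$ points. If every point receives weight at least one, then some of these subsets cover the set, and their number is at most $1+\ln M$ times the total weight. Give each possible intersection $\mathcal N\cap(c+Q\cC')$ its probability divided by $p_*$ as weight. We obtain $N\le(1+\ln M)/p_*$ copies covering $\mathcal N$, and $\log(1+\ln M)=O(\Omega)$. Every point of $\cK$ is within $\delta t_-$ of $\mathcal N$, and the ball of that radius lies in $\delta\cC$. The corresponding cells therefore cover $\cK$. \hfill$\blacksquare$

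\section{}

\noindent\textit{Proof of Lemma \ref{lem:thin}}: Put $h=\delta/K$ and $\psi(\xi)=\sqrt{|\xi|/\tau}$. For a cell with center $c$ write $\mu=|c|/\tau$, so that $\nu=\sqrt{1+\mu}/h$. Choose $\omega$ uniformly in $[0,h)$. Keep every cell with $\mu\le6$, and every cell on which $\psi$ takes a value in $\omega+h\mathbb Z$.

If $\mu>6$, the values of $\psi$ on the cell lie in an interval of length
\[
\sqrt{\mu+2}-\sqrt{\mu-2}\le2/\sqrt{\mu-2}\le3/\sqrt{1+\mu}.
\]
Such a cell is kept with probability at most $3/(h\sqrt{1+\mu})$, and so contributes at most $3/h^2$ to the expected total weight. A cell with $\mu\le6$ contributes at most $\sqrt7/h\le3/h^2$. Fix $\omega$ for which the total weight is at most $3N/h^2$.

Let $\xi\in\cK$. If $|\xi|\le4\tau$, any cell containing $\xi$ has $\mu\le6$, and we take $\alpha=1$. Otherwise choose $\xi'=\xi/\alpha$ with $\psi(\xi')\in\omega+h\mathbb Z$ and $\psi(\xi)-h<\psi(\xi')\le\psi(\xi)$. Then $\xi'\in\cK$ and $\psi(\xi')\ge1$. Any cell containing $\xi'$ has been kept, and it satisfies $1+\mu\le3+\psi(\xi')^2\le4\psi(\xi')^2$. Hence
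\[
1\le\alpha\le\big(1+h/\psi(\xi')\big)^2\le1+3h/\psi(\xi')\le1+6/\nu .
\]
\hfill$\blacksquare$

\medskip
\noindent\textit{Proof of Lemma \ref{lem:product}}: If $\rho\ge\nu^2$, Alice sends a special symbol and Bob sends nothing. They take $U=\rho\alpha/\nu$ and $V=\nu g$. Since $\alpha\le7$,
\[
\EE_g(|U|-|V|)^2\le\EE_g(U^2+V^2)\le49\rho^2/\nu^2+\nu^2\le50\rho^2/\nu^2 .
\]

Otherwise Alice sends $\rho$. Put $p=\lceil\nu/\sqrt\rho\,\rceil\le2\nu/\sqrt\rho$. For $0\le f\le1$, let $[f]$ be the least number $(l/p)^2$, with $l\in\{1,\ldots,p\}$, that is not below $f$. Then $[f]-f\le2l/p^2$, so $([f]-f)^2/[f]\le4/p^2$. Bob replies with
\[
\hat g=[\,|g|\,]\quad\text{if } |g|\le1,\qquad\hat g=1/[\,1/|g|\,]\quad\text{if } |g|>1 .
\]
In the second case, with $f=1/|g|$, we have $(\hat g-|g|)^2/\hat g=g^2([f]-f)^2/[f]$. Thus in both cases
\[
\hat g\le\max(1,g^2),\qquad(\hat g-|g|)^2/\hat g\le4\max(1,g^2)/p^2 .
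\]
Take $U=\alpha\sqrt{\rho\hat g}$ and $V=g\sqrt{\rho/\hat g}$. Then $UV=\rho\alpha g$. Since $\EE\max(1,g^2)\le2$,
\[
\EE_g(|U|-|V|)^2\le2\rho\,\EE_g\Big[(\alpha-1)^2\hat g+\frac{(\hat g-|g|)^2}{\hat g}\Big]\le\frac{144\rho}{\nu^2}+\frac{16\rho}{p^2}\le\frac{160\rho^2}{\nu^2}.
\]
Each $\rho$ admits at most $2p$ replies, so there are at most $1+4\nu\sum_{l\ge0}2^{-l/2}\le15\nu$ transcripts. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{ACK} E. U. Atay, V. Chandrasekaran, and V. Kostina, ``Rate-cost tradeoffs in nonlinear control,'' arXiv:2604.20369, 2026.

\bibitem{BW} J. Baillieul and W. S. Wong, ``The standard parts problem and the complexity of control communication,'' in {\em Proc. IEEE Conf. Decision and Control}, 2009.

\bibitem{CZ} X. Cai and M. Zhu, ``Information complexity of inner product and matrix multiplication via Shannon-to-min-entropy conversion,'' arXiv:2611.02684, 2026.

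\bibitem{CT} T. M. Cover and J. A. Thomas, {\em Elements of Information Theory}, 2nd ed. Wiley, 2006.

\bibitem{DPP} I. Dumer, M. S. Pinsker, and V. V. Prelov, ``On coverings of ellipsoids in Euclidean spaces,'' {\em IEEE Trans. Inform. Theory}, vol. 50, 2004.

\bibitem{GWL} G. Guo, W. S. Wong, and Z. Liu, ``Cooperative target realization in multi-agent systems allowing choice-based actions,'' arXiv:1207.0097, 2012.

\bibitem{Horn} A. Horn, ``Doubly stochastic matrices and the diagonal of a rotation matrix,'' {\em Amer. J. Math.}, vol. 76, pp. 620--630, 1954.

\bibitem{KH} V. Kostina and B. Hassibi, ``Rate-cost tradeoffs in control,'' arXiv:1612.02126, 2016.

\bibitem{KN} E. Kushilevitz and N. Nisan, {\em Communication Complexity}. Cambridge University Press, 1997.

\bibitem{LW} Z. Liu and W. S. Wong, ``Control and signaling in distributed linear control systems allowing choices,'' in {\em Proc. American Control Conf.}, 2014.

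\bibitem{Lov} L. Lov\'asz, ``On the ratio of optimal integral and fractional covers,'' {\em Discrete Math.}, vol. 13, pp. 383--390, 1975.

\bibitem{Nas} M. Nasz\'odi, ``On some covering problems in geometry,'' arXiv:1404.1691, 2014.

\bibitem{OP} O. Ordentlich and Y. Polyanskiy, ``Optimal quantization for matrix multiplication,'' arXiv:2410.13780, 2024.

\bibitem{OP2} O. Ordentlich and Y. Polyanskiy, ``High-rate quantized matrix multiplication II,'' arXiv:2605.13768, 2026.

\bibitem{Royen} T. Royen, ``A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions,'' {\em Far East J. Theor. Stat.}, vol. 48, pp. 139--145, 2014; arXiv:1408.1028.

\bibitem{Wong} W. S. Wong, ``Control communication complexity of distributed control systems,'' {\em SIAM J. Control Optim.}, vol. 48, no. 3, pp. 1722--1742, 2009.

\bibitem{WB09} W. S. Wong and J. Baillieul, ``Control communication complexity of nonlinear systems,'' {\em Commun. Inf. Syst.}, vol. 9, no. 1, pp. 103--140, 2009.

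\bibitem{WB12} W. S. Wong and J. Baillieul, ``Control communication complexity of distributed actions,'' {\em IEEE Trans. Automat. Control}, vol. 57, 2012; arXiv:1201.6527.

\end{thebibliography}

\end{document}
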